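# The Parallel Time of Boosting with Nearly One-Sided Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Boosting builds a weighted vote one weak hypothesis at a time, and each choice depends on the earlier ones. If every weak hypothesis has error at most $1/2-\gamma$, then $O(\gamma^{-2}\log m)$ rounds suffice to fit $m$ examples [8]. With one-sided error, $O(\gamma^{-1}\log m)$ rounds suffice [11]. Hatano [10] connected the two cases. If false positives make up at most a fraction $\tau\ge\gamma$ of the error, InfoBoost needs $O((\tau/\gamma^2)\log m)$ rounds. For $r$-of-$k$ functions the corresponding bound is $O(rk\log m)$ [12].

These bounds count the hypotheses in the vote. They leave open how much of the computation has to be sequential. The known lower bounds for parallel boosting [14, 16, 18] treat the weak learner as an oracle. They do not apply when the base hypotheses are listed explicitly, as words or literals are. In that setting, accelerated gradient methods take parallel time $\tilde O(1/\gamma)$ [16, 21], and solvers for mixed packing and covering programs take time $\tilde O((\tau/\gamma)^3)$ [19].

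We determine the parallel time of finding a consistent weighted vote as a function of $\tau/\gamma$, under a mild complexity assumption. Time $\tilde O(\tau/\gamma)$ suffices, which is $\tilde O(r)$ for $r$-of-$k$ functions (Theorem 1). Our main result is the converse (Theorem 2):

> Evaluating any Boolean circuit of size $s$ and depth $D$ reduces, in polylogarithmic time and quasi-polynomial work, to fitting a halfspace to an $r$-of-$k$ function with $r=O(D\log^2 s)$.

An algorithm with time $\tilde O((\tau/\gamma)^{1-c})$ would therefore speed up every computation, including its own. It would place all of P in parallel time $s^\delta$ with quasi-polynomial work, and hence in space $s^\delta$, for every $\delta>0$. The same argument shows that the dependence $1/\epsilon$ is optimal for all parallel algorithms that approximate covering linear programs (Theorem 5).

We also locate the point where the bound $\tau/\gamma$ stops being tight. Under a stronger sequentiality assumption, its exponent is optimal throughout $\tau\le\sqrt\gamma$ (Theorem 3). For $\tau\ge\sqrt\gamma$ we give an algorithm with time $\tilde O((\tau/\gamma^2)^{1/3})$ (Theorem 4). In this second range our lower bound is only about $\gamma^{-1/2}$, so a gap remains. Our lower bounds for learning concern algorithms that output a halfspace over the given hypotheses with no training error. They place no restriction on its weights or margin.

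Parallel approximation of positive linear programs began with Luby and Nisan [17]. Diakonikolas and Kornowski [7] recently obtained the dependence $1/\epsilon$ for packing and covering programs, with nearly matching oracle lower bounds. The lower bounds for general algorithms that we know are P-completeness of exact solution [23] and a conditional bound on total work [15].

Our reduction uses the arithmetization of Goldwasser, Kalai and Rothblum [9]. Proof systems were used earlier to show space hardness of linear programming [13]. Theorem 3 uses the row-and-column equality test of [1]. The potentials in our algorithms are modeled on area-convex regularizers [3, 22]. The cube root in Theorem 4 comes from the trade-off between step size and movement used in [5, 20].

## 2 Preliminaries

A sample consists of labels $y_1,\dots,y_m\in\{-1,+1\}$, both of which occur, and a matrix $A\in\{0,1\}^{m\times n}$. Here $A_{ij}=1$ means that base hypothesis $j$ predicts $+1$ on example $i$. We also call the hypotheses *features*. A halfspace with weights $w\in\mathbb R^n$ is *consistent* if its threshold separates the values $(Aw)_i$ of the positive examples from those of the negative ones.

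**Definition 1.** Let $0<\gamma\le\tau\le1/2$. A sample is *$(\tau,\gamma)$-separable* if some $\alpha\ge0$ with $\|\alpha\|_1\le1$ satisfies $y_i((A\alpha)_i-\tau)\ge\gamma$ for all $i$. The problem $\mathrm{Vote}(\tau,\gamma)$ is to find a consistent halfspace for such a sample.

An *$r$-of-$k$ function* predicts $+1$ when at least $r$ of $k$ relevant features equal 1. We take $r\le(k+1)/2$. Its samples are separable with $\tau=(2r-1)/(2k)$ and $\gamma=1/(2k)$. The weak learning assumption of [10] also implies separability.

**Lemma 1.** Let $\gamma\le\tau\le1/2$, and let the constant $+1$ be a base hypothesis. Suppose that every distribution on the sample giving mass $1/2$ to each label admits a base hypothesis with error at most $1/2-\gamma$, of which false positives form at most a fraction $\tau$. Then the sample is $(\tau,\gamma/4)$-separable.

*Proof.* The true and false positive rates of such a hypothesis satisfy $\mathrm{TPR}-\mathrm{FPR}\ge2\gamma$ and $\mathrm{FPR}\le\tau$. Hence $\mathrm{TPR}-(1+\gamma/\tau)\mathrm{FPR}\ge\gamma$. By the minimax theorem, some convex combination has least positive score $a$ and greatest negative score $b$ with $a-b\ge\gamma(\tau+b)/\tau$. Multiply it by $c=\tau/(2\tau+2b)\le1/2$, and add the constant hypothesis with weight $\tau-\gamma/4-cb\in[0,1/2]$. ∎

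A *parallel algorithm* is a family of bounded fan-in Boolean circuits, indexed by the size and accuracy parameters, and constructible in space polylogarithmic in the circuit size. Its *time* is the depth and its *work* is the size. Arithmetic, matrix products and the solution of linear systems take polylogarithmic time and polynomial work [6].

Put $N=mn/\gamma$, and assume that $\tau$ and $\gamma$ have $O(\log N)$ bits. The notation $\tilde O$ hides powers of $\log N$. Quasi-polynomial in $N$ means $2^{\log^{O(1)}N}$. Products and quotients of vectors are coordinatewise, and $\langle\cdot,\cdot\rangle$ is the inner product.

**Hypothesis A.** For some $\delta>0$, some language in P has no parallel algorithm with time $O(s^\delta)$ and quasi-polynomial work on inputs of length $s$.

If Hypothesis A fails, depth-first evaluation of circuits [4] gives $\mathrm P\subseteq\mathrm{DSPACE}(s^\delta)$ for every $\delta>0$.

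Both of our algorithms use $L=\lceil c_0\ln N\rceil$ and $\zeta=e^{-L}$, where the large constant $c_0$ is chosen after all other constants. They also use the inequality
$$x^{L/(L+1)}\le ex+\zeta\qquad(x\ge0).\tag{1}$$
To check it, compare $x$ with $e^{-(L+1)}$.

## 3 Our Analysis

### 3.1 An algorithm with time $\tau/\gamma$

Let $\epsilon=\gamma/(2\tau)$. Let $C$ consist of the positive rows of $A$ divided by $1+\epsilon$. Let $P$ consist of the negative rows divided by $1-\epsilon$, and one more row whose entries all equal $\tau$. Discard the columns that vanish in $C$. Then $x^*=\alpha/\tau$ satisfies $Px^*\le1$ and $Cx^*\ge1$.

A *state* $S=(u,v,\theta)$ has positive entries, indexed respectively by the rows of $P$, the rows of $C$ and the columns. It determines
$$x=(C^\top v/\theta)^{L+1},\qquad p=Px,\qquad c=Cx,\qquad \phi=1+(1+1/L)\,Cx^{L/(L+1)},$$
$$\beta=\frac{v\phi}{1+c},\qquad a=\frac{P^\top u}{\theta},\qquad b=\frac{C^\top\beta}{\theta}.$$
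The relative growth rates of the three parts of the state are
$$f(S)=\Big(p-1+\frac1u,\ \ \frac{1-c}{1+c},\ \ a-b\Big).$$
Put $M=50L^2$ and $\eta=1/(c_1LM)$ for a large constant $c_1$. The algorithm is shown in Figure 1.

> **Given:** $P$, $C$, $\epsilon$.
>
> 1. Let $S_0$ have $u=v=1$ and $\theta=6m$. Let $T=\lceil10L/(\eta\epsilon)\rceil$.
> 2. **For** $t=1,\dots,T$ **do**
>
>    a) Starting from $S'=S_{t-1}$, repeat $O(L)$ times: $S'\leftarrow S_{t-1}/(1-\eta f(S'))$.
>
>    b) Let $S_t=S'$.
> 3. Output the weights $\bar x=\frac1T\sum_{t=1}^T x(S_t)$ and the threshold 1.

Figure 1: A booster that updates all hypotheses at once.

**Theorem 1.** $\mathrm{Vote}(\tau,\gamma)$ can be solved in time $\tilde O(\tau/\gamma)$ with polynomial work.

*Proof.* Consider the potential
$$E(S)=\sum_i u_i+\sum_i v_i+\frac1L\sum_j\frac{(C^\top v)_j^{L+1}}{\theta_j^L}+\langle\theta,x^*\rangle .$$
It is convex, because $d^{L+1}/\theta^L$ is the perspective of a convex function. Its gradient is $(1,\phi,x^*-x)$. Since $P$ has at most $m$ rows,
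$$\langle\nabla E,Sf(S)\rangle\le m+\langle u,Px^*-1\rangle+\langle\beta,1-Cx^*\rangle\le m.\tag{2}$$
Also $\|S\nabla E\|_1\le(2L+1)E$. We prove by induction that every $S_t$ satisfies
$$E\le e^L,\qquad u\ge\tfrac12,\qquad p\le3+42L\ln(2u),\qquad a\le2M.\tag{3}$$
These bounds hold for $S_0$. The first and third imply $p\le M$. The extra row of $P$ then gives $x\le M/\tau\le e^L$.

*The inner loop.* Let $S=S_{t-1}$ satisfy (3). Measure the distance between states by $\|\ln S'-\ln S\|_\infty$, and consider the ball of radius $1/L$ about $S$. By (1) we have $\phi\le6(1+c)$, so $b\le6x^{1/(L+1)}\le17$ on this ball.

The logarithms of the nonzero entries of $p,c,a,b$ and $1/u$ are $O(L)$-Lipschitz. Hence $f$ is bounded by $O(M)$ and is $O(LM)$-Lipschitz on the ball. For large $c_1$, step 2a maps the ball into itself and halves distances. Its result $S^+=S_t$ therefore satisfies
$$S^+-S=\eta S^+\tilde f\quad\text{for some }\tilde f\text{ with}\quad\|\tilde f-f(S^+)\|_\infty\le\zeta.\tag{4}$$
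This remains true in floating-point arithmetic with $O(L)$ bits. Note that $\ln(S^+/S)=-\ln(1-\eta\tilde f)\ge\eta\tilde f$.

*The four bounds.* Convexity, (2) and (4) give
$$E(S^+)\le E(S)+\eta m+\eta\zeta(2L+1)E(S^+).$$
Iterating, we get $E(S^+)\le2(E(S_0)+\eta Tm)\le e^L$.

If $u_i^+<1/2$, the corresponding entry of $\tilde f$ is positive. Then $u_i^+>u_i\ge1/2$, a contradiction.

In one step $\ln v$ rises by at most $2\eta$, and $\ln\theta$ falls by at most $18\eta$. Hence $p_i^+-p_i\le21L\eta\,p_i^+$. If $p_i^+\ge3$, then $\ln(u_i^+/u_i)\ge\eta p_i^+/2$, so the third bound is preserved. If $p_i^+<3$, it holds because $u_i^+\ge1/2$.

Finally, suppose $a_j^+>2M$. The entry of $\tilde f$ for $\theta_j$ is then at least $2M-18$, while those for $u$ are at most $M+2$. Thus $a_j^+<a_j\le2M$, a contradiction.

*The output.* Sum $\ln(S^+/S)\ge\eta\tilde f$ over all steps, and use $u,v\le e^L$. The time averages of $p_i-1$ and $(1-c_i)/(1+c_i)$ are then at most $\zeta+L/(\eta T)\le\epsilon/8$. The second expression is convex in $c_i$. Therefore $P\bar x\le1+\epsilon/4$ and $C\bar x\ge1-\epsilon/4$, which gives $y_i((A\bar x)_i-1)\ge\epsilon/2$. ∎

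The output has $\|\bar x\|_1\le2/\tau$. By the Chernoff bound, sampling $O((\tau/\gamma^2)\log m)$ hypotheses in proportion to $\bar x$ gives a consistent vote with high probability. So the vote need not be larger than that of InfoBoost.

### 3.2 A matching lower bound

Let $\mathrm{Gap}(r,k)$ be the problem of distinguishing samples consistent with an $r$-of-$k$ function from samples with no consistent halfspace. An algorithm for Vote solves it, since we can check its output.

We first show that a consistent halfspace inherits counting inequalities from the target function. Suppose that a set of features is partitioned into *blocks*, and that exactly one feature in each block is *true*. Write $\#X$ for the number of true features in a set $X$. A *$q$-inequality* is a statement
$$\#X\le\#Y+e,$$
where $X$ meets at most $q$ blocks, $Y$ meets none of those blocks, and $e$ is an integer with $|e|\le q$. Write $w(X)$ for the total weight of $X$.

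**Lemma 2.** Suppose we are given a list of $q$-inequalities on $B$ blocks, and integers $r\ge2q$ and $k\ge B+r+q$. Without knowing which features are true, we can construct in polylogarithmic time and polynomial work a sample with these properties.

(i) If all the inequalities hold, the sample is consistent with an $r$-of-$k$ function.

(ii) If the sample has a consistent halfspace, there are real weights with $w(X)<w(Y)+e+1$ for every listed inequality.

*Proof.* Add the inequality $\#\emptyset\le\#\emptyset$ to the list. Add $r+q$ *unit* features, arranged in a cycle, and $k-B-r-q$ features that are always 0. Identify an example with the set of its features that equal 1.

For each inequality, let $\hat X$ be the union of the $b\le q$ blocks that meet $X$. Include the following examples, where $I$ ranges over the $r+q$ cyclic shifts of an interval of units:

- the negative examples $\hat X\cup I$ with $|I|=r-1-b$;
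- the positive examples $(\hat X\setminus X)\cup Y\cup I$ with $|I|=r-b+e$.

Both lengths lie between $0$ and $r+q$.

For (i), let the relevant features be the true ones and all the added ones. A negative example contains exactly $r-1$ of them. A positive example contains $r+\#Y+e-\#X\ge r$.

For (ii), let $\omega$ be the average weight of a unit. Every positive example weighs more than every negative one. Averaging over the shifts gives $w(X)<w(Y)+(e+1)\omega$. The added inequality gives $\omega>0$, so we may divide all weights by $\omega$. ∎

Applying this lemma gate by gate would lose too much, because the errors at the two inputs of a gate add. With the following arithmetization from [9], errors will be averaged instead. Consider a NAND circuit with given input values, depth at most $D\le s$, and $s=2^\ell$ nodes. The nodes are indexed by $\{0,1\}^\ell$, with the output at $0$.

**Lemma 3.** Let $\mathbb F$ be a prime field of size $s^{O(1)}$, and let $T=(2\ell+1)D$. There are polynomials $f_0,\dots,f_T$ on $\mathbb F^{3\ell}$, of degree at most $5\ell$, such that $f_T(0)$ is the output of the circuit and
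$$f_t(z)=\Gamma_{t,z}\big(f_{t-1}(z'),f_{t-1}(z'')\big)\qquad(1\le t\le T).$$
The points $z',z''$ depend only on $t$ and $z$. These points, the function $\Gamma_{t,z}$ and the value $f_0(z)$ are computable in polylogarithmic time and polynomial work.

*Proof.* On Boolean arguments, let $W(g,a,b)$ indicate that $g$ is a gate reading $a$ and $b$. Let $U(g,a,b)$ indicate that either $W(g,a,b)=1$, or $g$ is an input with value 1 and $a=b=0$. Let $V_0(g)$ be the input value at input nodes and 0 elsewhere. Extend all three multilinearly, and put
$$V_i(g)=\sum_{a,b\in\{0,1\}^\ell}\big[U(g,a,b)-W(g,a,b)V_{i-1}(a)V_{i-1}(b)\big].$$
Each $V_i$ is multilinear and is correct at all nodes of depth at most $i$.

We pass from $V_{i-1}$ to $V_i$ in $2\ell+1$ steps. First form the polynomial in brackets, which has degree at most $5\ell$. Then sum out the coordinates of $a$ and $b$ one at a time. Each value of a new polynomial depends on two values of the previous one. Regard all these polynomials as functions of $3\ell$ variables. ∎

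For given $t$ and $z$, write $z[\nu]=(1-\nu)z'+\nu z''$ for $\nu\in\mathbb F$. Let $Q$ be a univariate polynomial of degree at most $5\ell$. Counting roots gives the following fact.

(∗) Either $Q(\nu)=f_{t-1}(z[\nu])$ for all $\nu$, and then $\Gamma_{t,z}(Q(0),Q(1))=f_t(z)$, or this equality holds for at most $5\ell$ values of $\nu$.

**Theorem 2.** (a) Evaluating circuits of size $s$ and depth $D$ reduces to $\mathrm{Gap}(r,k)$ with $r=O(D\log^2s)$ and $k=2^{O(\log^2s)}$. The reduction takes time $\log^{O(1)}s$ and work $2^{O(\log^2s)}$.

(b) Assume Hypothesis A, and let $c>0$. No algorithm with quasi-polynomial work solves $\mathrm{Gap}(r,k)$ for all $r,k$ in time $\tilde O(r^{1-c})$. Hence none solves $\mathrm{Vote}(\tau,\gamma)$ for all $\tau,\gamma$ in time $\tilde O((\tau/\gamma)^{1-c})$.

*Proof.* (a) Choose a prime $q$ between $12\ell T$ and $24\ell T$, and let $\mathbb F=\mathbb F_q$. There is a block $(t,z,j)$ for each $0\le t\le T$, each point $z$ and each copy index $j\in\mathbb F$. Its features are $(t,z,j,v)$ for $v\in\mathbb F$. The true one has $v=f_t(z)$. Let
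$$Y(t,z,v)=\{(t,z,j,v):j\in\mathbb F\}.$$
For $t\ge1$, $j\in\mathbb F$ and $\deg Q\le5\ell$, let
$$X(t,z,j,Q)=\{(t-1,\,z[\nu],\,j+\nu,\,Q(\nu)):\nu\in\mathbb F\}.$$
List the following $q$-inequalities, for all values of the parameters:
$$\#\emptyset\le\#Y(0,z,f_0(z))-q,\tag{5}$$
$$\#X(t,z,j,Q)\le\#Y\big(t,z,\Gamma_{t,z}(Q(0),Q(1))\big)+5\ell,\tag{6}$$
$$\#Y(T,0,0)\le\#\emptyset.\tag{7}$$
The list has size $q^{O(\ell)}$, and all its entries can be computed in parallel. Apply Lemma 2 with $r=2q$ and $k=B+3q$.

Inequality (5) always holds, and so does (6) by (∗). If the circuit outputs 1, then (7) holds as well. The sample is then consistent with an $r$-of-$k$ function.

Now suppose that the circuit outputs 0 and a consistent halfspace exists. Take $w$ from Lemma 2(ii), and put $w_t(z)=w(Y(t,z,f_t(z)))$. By (5), $w_0(z)>q-1$. Use (6) with $Q(\nu)=f_{t-1}(z[\nu])$, and average over $j$. This gives
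$$w_t(z)>\frac1q\sum_\nu w_{t-1}(z[\nu])-(5\ell+1).$$
By induction, $w_T(0)>q-1-(5\ell+1)T\ge1$. But (7) gives $w_T(0)<1$, a contradiction.

(b) We may assume $c<1$. By (a), such an algorithm gives an evaluator for circuits of size $s$ and depth $D$, with depth $D^{1-c}\log^{O(1)}s$ and size $2^{\log^{O(1)}s}$.

This evaluator is itself a circuit, and its description is constructible in space $\log^{O(1)}s$. Give that description, together with the original input, to the evaluator of the appropriate larger size. After any fixed number $j$ of such applications, the depth is $D^{(1-c)^j}\log^{O(1)}s$. The size is still quasi-polynomial, and the construction still takes polylogarithmic space.

Every language in P has uniform circuits of polynomial size. For each such language and each $\delta>0$, a large enough $j$ gives time $O(s^\delta)$ on inputs of length $s$. This contradicts Hypothesis A. ∎

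### 3.3 The range in which $\tau/\gamma$ is tight

In Theorem 2, $k$ is much larger than $r$. We can make $k$ nearly as small as $r^2$ if the computation uses little memory. A *program* of length $D$ acts on a given $d\times d$ array of bits. Each instruction overwrites one cell with a Boolean function of two cells. The output is the final value of cell $(1,1)$.

**Hypothesis B.** There is no $c>0$ such that, for every sufficiently large constant $a$, programs of length $D=d^a$ can be evaluated in time $O(D^{1-c})$ with work $2^{O(d^{3/2})}$.

This work is far too little to tabulate the $2^{d^2}$ memory states. The hypothesis is a worst-case analogue of the sequentiality assumptions behind delay functions [2]. It allows many more processors than those assumptions usually do.

**Theorem 3.** (a) There is a constant $c_2$ such that, whenever $\min\{r,\sqrt k\}\ge c_2dD$, evaluating programs of length $D\ge d^2$ reduces to $\mathrm{Gap}(r,k)$. The reduction takes time $(d\log k)^{O(1)}$ and work $k^{O(d)}$.

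(b) Assume Hypothesis B, and fix $c>0$ and $0<\kappa\le1$. No algorithm with polynomial work solves $\mathrm{Gap}(r,k)$ for $r=\lceil k^\kappa/2\rceil$ in time $\tilde O(\min\{r,\sqrt k\}^{1-c})$.

*Proof.* (a) Append instructions that clear every cell except the output. This at most doubles $D$. Choose a prime $q=O(dD)$ with $q\ge2(d+3)D+2$. Let $M_t$ be the array after $t$ instructions, viewed over $\mathbb F_q$. For $a\in\mathbb F_q$, let $\vec a$ be the row vector $(1,a,\dots,a^{d-1})$.

The blocks are the pairs $(t,a)$. Their features are $(t,a,u)$ for row vectors $u\in\mathbb F_q^d$, and the true feature has $u=\vec aM_t$. Let $\Omega_t$ be the set of all features at time $t$, and $\Theta_t$ the set of true ones. For column vectors $b,v\in\mathbb F_q^d$, put
$$E_t(b,v)=\{(t,a,u):ub=\vec av\}.$$
If $M_tb=v$, then $\#E_t(b,v)=q$. Otherwise $\#E_t(b,v)<d$, by counting roots.

Instruction $t$ involves at most three columns. A *guess* $g$ assigns a vector $g_j\in\{0,1\}^d$ to each of them. It determines a matrix $\Delta_g$ such that $M_t=M_{t-1}+\Delta_g$ whenever the guess agrees with $M_{t-1}$. Let $Z_t(g)=\bigcap_jE_{t-1}(e_j,g_j)$, where $e_j$ is the $j$th unit vector. For all $t,g,b,v$, list
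$$\#\big(Z_t(g)\cap E_{t-1}(b,v)\big)\le\#E_t(b,v+\Delta_gb)+d.\tag{8}$$
If the left side exceeds $d$, then $g$ is correct and $M_{t-1}b=v$. The count on the right is then $q$. So (8) always holds. Also list
$$0\le\#Z_t(g),\qquad\#\Omega_t\le q,\qquad q\le\#\Theta_0,\qquad\#\{(D,a,0):a\in\mathbb F_q\}\le0.$$
The set $\Theta_0$ is known from the input. There are $q(D+1)$ blocks, so Lemma 2 applies when $c_2$ is large. If the output is 1, all the inequalities hold.

Suppose that the output is 0 and a consistent halfspace exists. Take $w$ from Lemma 2(ii). In (8), use the correct guess and $v=M_{t-1}b$, and average over all $b$. A feature at time $t$ belongs to $E_t(b,M_tb)$ with probability 1 if it is true, and with probability exactly $1/q$ otherwise. Hence
$$\Big(1-\frac1q\Big)\big(w(\Theta_{t-1})-w(\Theta_t)\big)<d+1+\frac{w(\Omega_t)-w(Z_t(g))}{q}\le d+3.$$
It follows that $w(\Theta_D)>q-1-2(d+3)D\ge1$. But $M_D=0$, so the last listed inequality gives $w(\Theta_D)<1$, a contradiction.

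(b) Assume $c<1$. For $D=d^a$, take the least $k$ allowed by (a). It is polynomial in $d$, so $N=2^{O(d\log d)}$. The assumed algorithm then evaluates programs with work $2^{O(d\log d)}$ in time $D^{1-c}d^{O(1)}$, where the last exponent does not depend on $a$. For large $a$ this is $O(D^{1-c/2})$, contrary to Hypothesis B. ∎

### 3.4 A faster algorithm beyond that range

**Theorem 4.** For $\tau\ge\sqrt\gamma$, $\mathrm{Vote}(\tau,\gamma)$ can be solved in time $\tilde O((\tau/\gamma^2)^{1/3})$ with polynomial work.

*Proof.* Put
$$\epsilon=\gamma/\tau,\qquad \Lambda=(\tau/\epsilon)^{1/3}\ge1,\qquad R=(\tau/\gamma^2)^{1/3}.$$
Then $R=\Lambda^2/\tau=1/(\epsilon\Lambda)$. Let $x^*=\alpha/\tau$ and $b=1+\epsilon y$, so that $y(Ax^*-b)\ge0$. In this proof, $\lesssim$ hides factors $L^{O(1)}$.

*The potential.* A state $S=(\theta,\sigma)$ has positive entries, indexed by columns and rows. Put $v=\sigma^{-L}$, $d=\tau+A^\top v$ and
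$$\Psi(S)=\sum_iv_i+\frac1L\sum_j\frac{d_j^{L+1}}{\theta_j^L},\qquad V(S)=\Psi(S)+\langle\theta,x^*\rangle.$$
Write $\xi=(x,\beta)=-\nabla\Psi$ and $H=\nabla^2\Psi$. Explicitly,
$$x=(d/\theta)^{L+1},\qquad\beta=Lv\phi/\sigma,\qquad\phi=1+(1+1/L)Ax^{L/(L+1)}.$$
By (1), $\phi\le6(1+Ax)$. At $S$ we use the norm and dual norm
$$\|\Delta\|^2=\sum_a\xi_a\Delta_a^2/S_a,\qquad\|h\|_*^2=\sum_aS_ah_a^2/\xi_a.$$

The function $\Psi$ and all entries of $\xi$ and $H$ are polynomials in the reciprocals $1/S_a$. They have nonnegative coefficients and degree at most $K=(L+2)^2$. Thus a relative change of $\varrho\le1/K$ in $S$ changes each of them by a factor $1\pm O(K\varrho)$. Euler's identity gives $\langle S,\xi\rangle\le K\Psi$ and $HS\le K\xi$. By the Schur test, $\|H\Delta\|_*\le K\|\Delta\|$.

We also have
$$\langle\Delta,H\Delta\rangle\ge\tfrac12\|\Delta\|^2.\tag{9}$$
To see this, let dots denote derivatives in the direction $\Delta$. Differentiation gives $\langle\Delta,H\Delta\rangle=(L+1)(Y+Z)$, where
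$$Y=\sum_i\beta_i\dot\sigma_i^2/\sigma_i,\qquad Z=\sum_j\theta_jx_j\big(\dot d_j/d_j-\dot\theta_j/\theta_j\big)^2.$$
By Cauchy–Schwarz, $\dot d_j^2\le L^2d_j\sum_iA_{ij}v_i(\dot\sigma_i/\sigma_i)^2$. Hence $\sum_j\theta_jx_j(\dot d_j/d_j)^2\le LY$. Therefore $\|\Delta\|^2\le2Z+(2L+1)Y$, which proves (9).

*The algorithm.* Define
$$G(\xi)=\big(-A^\top(y\beta),\ y(Ax-b)\big).$$
Its linear part $J$ is skew-symmetric. Given a state $B$, called the *anchor*, call $S$ a *$\lambda$-solution* if
$$|S-B-\lambda G(\xi(S))|\le\zeta S.\tag{10}$$
Let $\mathcal D=\Psi(B)-\Psi(S)+\langle\xi(S),B-S\rangle$ be the Bregman divergence. Since $\langle\nabla V,G(\xi)\rangle=-\langle\beta,y(Ax^*-b)\rangle\le0$, every $\lambda$-solution satisfies
$$(1-K\zeta)V(S)\le V(B)-\mathcal D.\tag{11}$$

The first anchor has $\sigma=3$ and $\theta=3d$, so it has $V\le7$. A *phase* starts with $S=B$ and $\lambda=\zeta^2$. It repeatedly replaces $\lambda$ by $\min\{(1+\eta)\lambda,\Lambda\}$ and computes a new $\lambda$-solution. Here $\eta=L^{-O(1)}$ is chosen below. The phase ends when $\lambda=\Lambda$ or $\mathcal D>1/R$.

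The next anchor is obtained from the final $S$ by replacing $\sigma$ with $\min\{\sigma,3\}$, recomputing $d$, and replacing $\theta$ with $\min\{\theta,3d\}$. Let $\lambda_t$ and $x_t$ be the final values in phase $t$. We stop when $\sum_t\lambda_t\ge8/\epsilon$, and output $\bar x=\sum_t\lambda_tx_t/\sum_t\lambda_t$ with threshold 1.

*Number of phases and correctness.* Forming the next anchor raises each $v_i$ by at most $3^{-L}$, and each $d_j$ by a factor of at most $1+m3^{-L}/\tau$. A lowered $\theta_j$ contributes at most $d_j3^{-L}$ to $\Psi$. So while $V\le8$, this operation raises $V$ by at most $2^{-L}$.

By (11), during the first $17R$ phases we have $V\le8$, and the final divergences sum to at most 8. At most $8R$ of these phases end with $\mathcal D>1/R$. At most $8R+1$ end with $\lambda=\Lambda$. Thus the algorithm stops within $17R$ phases.

If $\sigma^t$ belongs to the $t$th anchor, (10) gives $\lambda_t\,y(Ax_t-b)\ge(1-\zeta)\sigma^{t+1}-\sigma^t$. The right sides sum to at least $-4$. Hence $y(A\bar x-b)\ge-\epsilon/2$, that is, $y(A\bar x-1)\ge\epsilon/2$.

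*Bounds within a phase.* From $V\le8$ we get $\sigma\ge1/2$ and $\theta\ge d/2\ge\tau/2$. Hence $\|\xi\|_1\le16K/\tau$ and $|G(\xi)|\le e^LS$. In particular, $B$ is a $\zeta^2$-solution.

Now let $S$ be a $\lambda$-solution with $\lambda<\Lambda$ and $\mathcal D\le1/R\le\tau$. The divergence of the single term $v_i$ is at least $v_i(B)-(L+1)v_i(S)$, and every term of $\Psi$ is convex. Thus
$$d(B)\le(L+1)d(S)+\mathcal D\le(L+2)d(S).$$
Together with the caps on the anchor, this gives $|B-S|\lesssim S$. So the norm changes by only a constant factor along the first $L^{-O(1)}$ fraction of the segment from $S$ to $B$. Taylor's formula and (9) then give $\|B-S\|^2\lesssim\mathcal D\le1/R$. In terms of the norm
$$[\![\Delta]\!]=\|\Delta/S\|_\infty+\sqrt R\,\|\Delta\|,$$
we have shown that $[\![B-S]\!]\lesssim1$.

By (10), $\lambda Ax\lesssim\Lambda\sigma$. Hence $\lambda\beta\lesssim\Lambda v$, and
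$$\lambda^2\sum_j\frac{A_{ij}x_j}{\theta_j}\lesssim R\sigma_i^2,\qquad\lambda^2\sum_i\frac{A_{ij}\beta_i}{\sigma_i}\lesssim\Lambda^2d_j\lesssim R\theta_j^2.$$
By Cauchy–Schwarz, every vector $h$ satisfies
$$\|\lambda Jh/S\|_\infty\lesssim\sqrt R\,\|h\|_*.\tag{12}$$

*Computing the next solution.* Let $\lambda\le\lambda'\le(1+\eta)\lambda$ and $g=B+\lambda'G(\xi(S))-S$. Then $|g|\le\eta|B-S|+2\zeta S$, so $[\![g]\!]\lesssim\eta$. Put $\mathrm{rem}(\Delta)=\xi(S+\Delta)-\xi(S)+H\Delta$, with $H=H(S)$. The equation $S+\Delta=B+\lambda'G(\xi(S+\Delta))$ becomes
$$(I+\lambda'JH)\Delta=g+\lambda'J\,\mathrm{rem}(\Delta).\tag{13}$$

Consider any linear equation $(I+\lambda'JH)\Delta=g'+\lambda'Jh$. It says that $\Delta-g'=\lambda'J(h-H\Delta)$. By skew-symmetry, $\langle\Delta-g',h-H\Delta\rangle=0$. With (9), this gives $\|\Delta\|\lesssim\|g'\|+\|h\|_*$. In particular, the matrix is invertible. Applying (12) to $h-H\Delta$, we obtain
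$$[\![\Delta]\!]\lesssim[\![g']\!]+\sqrt R\,\|h\|_*.\tag{14}$$

On the ball $[\![\Delta]\!]\le\varrho\le1/K$, the derivative of $\mathrm{rem}$ is bounded entrywise by $O(K\varrho)H$. Hence
$$\|\mathrm{rem}(\Delta)-\mathrm{rem}(\Delta')\|_*\lesssim\varrho\,\|\Delta-\Delta'\|.$$
Solve (13) repeatedly, starting from $\Delta=0$ and putting the previous iterate on the right. By (14), we can choose $\varrho=L^{-O(1)}$ so that this map halves distances on the ball. We can then choose $\eta=L^{-O(1)}$ so that it maps the ball into itself.

After $O(L)$ iterations, (12) shows that $S+\Delta$ is a $\lambda'$-solution. The contraction absorbs the error of rounding each iterate to $O(L)$ bits. A phase has $O(L/\eta)$ increases of $\lambda$, so it takes polylogarithmic time. ∎

Table 1 collects the bounds.

| | $\tau=\gamma$ (one-sided) | $\gamma<\tau\le\sqrt\gamma$ | $\sqrt\gamma<\tau\le1/2$ |
|---|---|---|---|
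| Rounds of InfoBoost [10] | $1/\gamma$ | $\tau/\gamma^2$ | $\tau/\gamma^2$ |
| Parallel time, upper bound | $1$ | $\tau/\gamma$ | $(\tau/\gamma^2)^{1/3}$ |
| Parallel time, lower bound | $1$ | $\tau/\gamma$ | $\gamma^{-1/2}$ |

Table 1: Bounds without logarithmic factors. The lower bounds assume Hypothesis B and polynomial work. They hold along each curve $\tau=\Theta(\gamma^{1-\kappa})$, with an arbitrarily small loss in the exponent. For time measured by $\tau/\gamma$ alone, Hypothesis A suffices.

## 4 Linear Threshold Functions With Biases and Covering Programs

The application in [10] concerns functions $\mathrm{sign}(\boldsymbol\alpha\cdot\boldsymbol x+1-\delta)$ on the Boolean cube, with $\|\boldsymbol\alpha\|_1=1$ and margin $\rho\le\delta<1$. With literals as base hypotheses, their samples are $(\delta/2,\rho/2)$-separable. Theorems 1 and 4 give the following bound, in place of $\tilde O(\delta/\rho^2)$ sequential rounds.

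**Corollary 1.** A halfspace consistent with a sample of such a function can be found with polynomial work in time $\tilde O(\min\{\delta/\rho,(\delta/\rho^2)^{1/3}\})$.

The main lower bound also applies outside learning. A *covering program* minimizes $\langle c,x\rangle$ subject to $Ax\ge b$ and $x\ge0$, where all data are nonnegative.

**Theorem 5.** Assume Hypothesis A, and let $c'>0$. No algorithm with quasi-polynomial work approximates the optimum of every covering program of bit size $N$ within a factor $1+\epsilon$ in time $\epsilon^{-(1-c')}\log^{O(1)}N$. By duality, the same holds for packing programs.

*Proof.* Use $T$, $q$ and $f_t$ from Theorem 2. Introduce variables $x(t,z,v)\ge0$, and write $\Sigma(t,z)=\sum_vx(t,z,v)$. Impose
$$\Sigma(t,z)\ge1,\qquad x(0,z,f_0(z))\ge1,\qquad\Sigma(T,0)-x(T,0,0)\ge1.$$
For all $t\ge1$, all $z$ and all $Q$ of degree at most $5\ell$, also impose
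$$x\big(t,z,\Gamma_{t,z}(Q(0),Q(1))\big)+\frac1q\sum_\nu\Big[\Sigma(t-1,z[\nu])-x(t-1,z[\nu],Q(\nu))\Big]\ge1-\frac{5\ell}q.$$
After cancellation, all coefficients are nonnegative.

Define a random walk by $Z_T=0$ and $Z_{t-1}=Z_t[\nu_t]$, with independent uniform $\nu_t$. Its distributions can be computed by matrix products in time $\log^{O(1)}s$. The objective is $\sum_{t=0}^T\mathbf E\,\Sigma(t,Z_t)$.

If the circuit outputs 1, the indicator of $v=f_t(z)$ is feasible by (∗). Its cost is $T+1$.

Suppose that the circuit outputs 0, and let $x$ be feasible. Put $e_t=\mathbf E\,\Sigma(t,Z_t)-1$ and $p_t=\mathbf E\,x(t,Z_t,f_t(Z_t))$. The constraints give
$$p_0\ge1,\qquad p_t\ge p_{t-1}-e_{t-1}-5\ell/q,\qquad p_T\le e_T.$$
Hence $\sum_te_t\ge1-5\ell T/q\ge1/2$, and the cost is at least $T+3/2$.

Thus accuracy $\epsilon=1/(3T+3)$ determines the output of the circuit, and $1/\epsilon=O(D\log s)$. The argument of Theorem 2(b) completes the proof. ∎
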